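# Worst-Case Estimation of the Least Disagree Metric Needs Exponentially Many Sampled Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

The least disagree metric (LDM) scores an unlabeled sample by the smallest fraction of predictions that must change for the prediction on that sample to flip. It is estimated by sampling $N$ hypotheses and recording their votes. We study how large $N$ must be for binary linear classifiers on $\mathbb R^{d+1}$, in the worst case over distributions with a density. The sampler and the rule that decodes the votes are arbitrary and may know the distribution, but are independent of the sample being scored. The minimax expected error lies between $c\max\{N^{-2/d},d^{-3}N^{-1/d}\}$ and $11N^{-1/d}$, for an absolute constant $c>0$.

Ranking also needs exponentially many hypotheses. For large $d$, we construct a distribution on which 99% of the samples fall into two groups, with LDM below $2^{-d/2}$ in one and above a constant in the other. No such estimator with $2^{d/2}$ hypotheses orders the groups noticeably better than chance. For the original LDM estimator with any sampler, this failure occurs even when the disagree metric is $O(d^4)$-Lipschitz.

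## 1 Introduction

Active learning reduces annotation cost by choosing which samples to label, often those on which the current model is least certain. Cho et al. (2024) measure this uncertainty by the least disagree metric. They estimate it by drawing $N$ Gaussian perturbations of the model and reporting the smallest disagreement among those that flip the sample.

Their estimator is consistent under a coverage assumption, whose rate they verify for linear classifiers in the plane. They leave open how long sampling should continue. They argue from experiments that a short run is enough because only the order of the scores matters, and they suggest posterior sampling as a possible improvement.

For the closely related Tukey depth, uniformly random directions are known to be inefficient in high dimension (Nagy et al., 2020; Briend et al., 2023; see Appendix A). Those results leave four ways out:

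1. sample the hypotheses more cleverly;
2. combine their votes by a rule other than a minimum;
3. ask for accuracy only on typical samples;
4. ask only for a ranking.

This paper shows that, in the worst case, all four together do not remove the exponential cost. The results concern binary linear classifiers, distributions with a density, and hypotheses sampled independently of the point being scored. The contributions are:

- **Hypothesis complexity.** Expected error $\varepsilon$ on a random sample takes $\log N=\Theta(d\log(1/\varepsilon))$, uniformly in $d$ and in $\varepsilon$ below an absolute constant. In each fixed dimension it takes $N=\Theta(\varepsilon^{-d})$. The lower bounds are unconditional and cover every sampler and every decoder.
- **Ranking.** For large $d$, there is a distribution on which $2^{d/2}$ votes carry almost no information about whether the LDM of a typical sample is exponentially small or constant.
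- **Lipschitz instances.** A variant has Lipschitz constant $O(d^4)$ and still defeats the minimum rule of Cho et al. with any sampler of that size.

## 2 Estimating LDM from Sampled Hypotheses

This section defines the estimators under study and bounds their minimax error from both sides.

### 2.1 Definition of Vote-based Estimators

Let $\mathcal X=\mathbb R^{d+1}$ with $d\ge1$. Let $\mathcal H$ consist of the classifiers $h_w(x)=\operatorname{sign}\langle w,x\rangle$ with $w\neq0$, where $\operatorname{sign}0=1$. The planar example of Cho et al. is the case $d=1$. Throughout, the instance distribution $\mathcal D$ has a density.

The disagree metric and the LDM are
$$\rho(h,g)=\mathbb P_{X\sim\mathcal D}[h(X)\ne g(X)],\qquad L(g,x)=\inf\{\rho(h,g):h\in\mathcal H,\ h(x)\ne g(x)\}.$$
Let $\rho_M$ be the empirical version of $\rho$ on $M$ fresh samples. Given a random set $\mathcal H_N$ of at most $N$ hypotheses, the estimator of Cho et al. is
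$$L_{N,M}(g,x)=\min\{\rho_M(h,g):h\in\mathcal H_N,\ h(x)\ne g(x)\},\qquad\min\emptyset=1.$$

**Definition 1.** A **vote-based estimator** of size $N$ has the form
$$\hat L(x)=\Psi\big(h_1(x),\dots,h_N(x)\big).$$
The hypotheses $h_1,\dots,h_N\in\mathcal H$ and the decoder $\Psi:\{\pm1\}^N\to\mathbb R$ are random and independent of $x$. Their joint law may depend on $\mathcal D$ and $g$ in any way.

This includes $L_{N,M}$ with any sampler. It also includes flip frequencies, vote entropies and any regression model trained on the votes. The minimax error is
$$R(d,N)=\sup_{\mathcal D,\,g}\ \inf_{\hat L}\ \mathbb E\,\big|\hat L(X)-L(g,X)\big|,$$
where $\hat L$ ranges over vote-based estimators of size $N$, and $X\sim\mathcal D$ is independent of $\hat L$. The estimator is chosen after the distribution.

### 2.2 A Distribution-free Upper Bound

No coverage assumption is needed if the hypotheses are drawn through unlabeled samples.

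**Theorem 1.** For all $d,N\ge1$ there is a sampler of at most $N$ hypotheses, using only unlabeled samples, such that for all $\mathcal D$, $g$, $M$ and $x\ne0$,
$$\mathbb E\,|L_{N,M}(g,x)-L(g,x)|\le 11N^{-1/d}+\sqrt{\frac{\log(2N)}{2M}}.$$
In particular, $R(d,N)\le11N^{-1/d}$.

The proof, in Appendix B, is a standard leave-one-out argument. It provides the benchmark for the lower bounds.

### 2.3 A Lower Bound for Every Sampler and Every Decoder

**Theorem 2.** There is an absolute constant $c>0$ such that for all $d,N\ge1$,
$$R(d,N)\ \ge\ c\,\max\{N^{-2/d},\ d^{-3}N^{-1/d}\}.$$

The proof is in Appendix C. Inverting Theorems 1 and 2 gives the number of hypotheses needed.

**Corollary 1.** For $\varepsilon\in(0,1)$, the least $N$ with $R(d,N)\le\varepsilon$ satisfies
$$\max\Big\{\Big(\frac c\varepsilon\Big)^{d/2},\ \Big(\frac{c}{d^3\varepsilon}\Big)^{d}\Big\}\ \le\ N\ \le\ \Big\lceil\Big(\frac{11}{\varepsilon}\Big)^{d}\Big\rceil .$$

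Thus, in fixed dimension, no sampler and no decoder improves the worst-case rate in $N$ of Theorem 1.

## 3 Ranking Samples by LDM

An active learner may need only to tell small LDM from large LDM. This section shows that even a very coarse version of that task is hard.

### 3.1 A Pool That Votes Cannot Rank

Given distributions $\mathcal D_{\rm lo}$ and $\mathcal D_{\rm hi}$, draw $X\sim\mathcal D_{\rm lo}$ and $X'\sim\mathcal D_{\rm hi}$, independently of each other and of $\hat L$. Define
$$\mathrm{AUC}(\hat L)=\mathbb P[\hat L(X)<\hat L(X')]+\tfrac12\mathbb P[\hat L(X)=\hat L(X')].$$
A random ordering has AUC $1/2$.

**Theorem 3.** There are absolute constants $c,C,d_0>0$ with the following property. Let $d\ge d_0$, $\delta\in(0,1)$ and $0<\tau\le d^{-4}$. There are a classifier $g$ and a distribution with a density,
$$\mathcal D=\delta\,\mathcal D_0+\tfrac{1-\delta}2\,\mathcal D_{\rm lo}+\tfrac{1-\delta}2\,\mathcal D_{\rm hi},$$
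such that $g$ predicts each class with probability $1/2$ and the following hold.

(a) $\rho(h_w,h_{w'})\le(C/\tau)\|w-w'\|$ for all unit vectors $w,w'$.

(b) $L(g,X)\le2^{-d/2}$ for $X\sim\mathcal D_{\rm lo}$, and $L(g,X)\ge c\delta$ for $X\sim\mathcal D_{\rm hi}$, each with probability at least $1-e^{-d}$.

(c) For every sampler of $N\le2^{d/2}$ hypotheses and every $M$, we have $\mathrm{AUC}(L_{N,M})\le\frac12+C/d$.

(d) If $\tau=2^{-d}$, there is a coupling $(X_{\rm lo},X_{\rm hi})$ of $\mathcal D_{\rm lo}$ and $\mathcal D_{\rm hi}$ with
$$\mathbb P[h(X_{\rm lo})\ne h(X_{\rm hi})]\le2^{1-3d/4}\quad\text{for every }h\in\mathcal H.$$
Every vote-based estimator of size $N\le2^{d/2}$ then has AUC at most $\frac12+2^{1-d/4}$.

For fixed $\delta$ and large $d$, part (b) gives the true LDM an AUC of at least $1-2e^{-d}$. Taking $\tau=d^{-4}$ gives (b) and (c) with Lipschitz constant $O(d^4)$.

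**Idea of the construction.** For linear classifiers, LDM is a Tukey depth. From an expander code we build a polytope with $O(d)$ vertices and exponentially many faces that each contain half of the vertices. The code forces a point just inside the center of such a face to have constant depth. A point just outside has depth almost zero. We place the two groups on the two sides of these faces. A hyperplane can separate the groups only by running almost parallel to a face, and it can do so for only one face. The proof is in Appendix D.

### 3.2 Consequences for the Evaluation of LDM

**The stop condition.** Algorithm 1 of Cho et al. uses $K$ variances. At each one it samples until $s$ consecutive draws fail to lower the estimate. The estimate is a multiple of $1/M$, so it falls at most $M$ times, and at most $s(M+1)$ hypotheses are read per variance. These can all be drawn in advance. With Monte Carlo samples independent of the query, the algorithm is therefore a vote-based estimator of size $Ks(M+1)$.

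**Corollary 2.** On the distribution of Theorem 3(d), this algorithm has AUC at most $\frac12+2^{1-d/4}$ whenever $s\le2^{d/2}/(K(M+1))$.

The same holds if the Gaussian perturbations are replaced by any posterior over $\mathcal H$ that is independent of the query.

**The Lipschitz constant.** An exponential lower bound against *all* decoders needs an exponentially large Lipschitz constant $B$. Let $x,x'$ be unit vectors with $g(x)=g(x')$. The plane rotation taking $x$ to $x'$ turns a hypothesis that flips $x$ into one that flips $x'$. Hence $|L(g,x)-L(g,x')|\le B\|x-x'\|$.

The signs of $x_i-(j/k)x_l$, for $i\ne l$ and integers $|j|\le k$, locate $x$ to within $O(\sqrt d/k)$. So a decoder that knows $L(g,\cdot)$ reaches error $\varepsilon$ with $\mathrm{poly}(d,B/\varepsilon)$ votes. Theorem 3(c) shows that the minimum rule has no such guarantee.

## 4 Conclusion

For linear classifiers, estimating LDM to small error $\varepsilon$ from votes takes $(1/\varepsilon)^{\Theta(d)}$ sampled hypotheses in the worst case, and coarse ranking takes $2^{\Omega(d)}$. This does not contradict the experiments of Cho et al., and it is not a bound on label complexity. It shows that any explanation of why short runs work must use properties of the data beyond a polynomial Lipschitz constant.

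One gap remains. When $d$ is large compared with $1/\varepsilon$, Corollary 1 places the exponent of $1/\varepsilon$ between $d/2$ and $d$, and we do not determine it.

## Appendix

## A Related Work

*LDM* was introduced by Cho et al. (2024), building on the disagreement framework surveyed by Hanneke (2014).

*Random Tukey depth* (Dyckerhoff, 2004; Cuesta-Albertos and Nieto-Reyes, 2008) takes a minimum over uniformly random directions, and its analyses are the closest earlier work. Nagy et al. (2020) give rates under regularity conditions and show that this sampler has no distribution-free uniform rate. Briend et al. (2023) show that, under isotropic log-concave measures, points of intermediate depth need exponentially many directions. Those points have exponentially small mass, and a constant number of directions suffices for most points. Both papers fix the sampler and the minimum rule. Theorems 2 and 3 allow any sampler and any decoder of the votes, and concern typical samples.

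*Polytope approximation* gives lower bounds for the minimum rule, whose superlevel sets are intersections of halfspaces. See De et al. (2024) for Gaussian space, and Agarwal et al. (2008) for the complexity of exact depth regions. Facet counts alone do not constrain general decoders. The proof of Theorem 3(c) follows this line in using Nazarov's inequality.

*Upper bounds* of the form $(d/\varepsilon)^{O(d)}$ for one-sided approximation of halfspaces are due to Braverman et al. (2019) and were sharpened by Dutta et al. (2022). Chen et al. (2013) approximate depth by hyperplanes through data points. The leave-one-out argument for Theorem 1 is that of Gärtner and Welzl (2001) and Calafiore and Campi (2005).

*Null space properties* of expanders are taken from Berinde et al. (2008). Donoho (2005) related such properties to faces of projected cross-polytopes. Our two pigeonhole steps follow Siegel's lemma and Behrend's choice of a sphere with many lattice points.

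## B Proof of Theorem 1: Sampling Through the Data

If $N^{1/d}<11$ the bound is trivial. Otherwise let $n=\lfloor dN^{1/d}/(2e)\rfloor$. Then
$$2\binom nd\le2(en/d)^d\le N,\qquad n+1-d\ge dN^{1/d}/(4e).$$
Draw $X_1,\dots,X_n\sim\mathcal D$. For every $d$ of these points, put into $\mathcal H_N$ both classifiers whose boundary contains them.

Fix $\varepsilon>0$ and let $E=\{w:\langle w,x\rangle=-g(x)\}$. Every member of $E$ flips $x$. Since $\rho(h_w,g)$ is continuous in $w\ne0$, some $w^*\in E$ has $\rho(h_{w^*},g)\le L(g,x)+\varepsilon$.

Draw one more point $X_{n+1}$ and set $Y_i=h_{w^*}(X_i)X_i$. Almost surely, any $d+1$ of $x,Y_1,\dots,Y_{n+1}$ are linearly independent. For $[d]\subseteq S\subseteq[n+1]$, let $w_S$ lexicographically minimize $(\langle w,Y_1\rangle,\dots,\langle w,Y_d\rangle)$ over
$$\{w\in E:\langle w,Y_i\rangle\ge0\text{ for all }i\in S\}.$$
This polyhedron contains $w^*$. The $d$ objectives are nonnegative on it and form affine coordinates on $E$. So $w_S$ exists, is unique and is a vertex. It has exactly $d$ tight constraints, and hence $h_{w_{[n]}}\in\mathcal H_N$.

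Suppose $i>d$ and $w_{[n+1]\setminus\{i\}}$ violates constraint $i$. Then constraint $i$ is tight at $w_{[n+1]}$. Otherwise a small step from $w_{[n+1]}$ toward $w_{[n+1]\setminus\{i\}}$ would be feasible and lexicographically smaller. So at most $d$ indices have this property. By exchangeability of the indices above $d$,
$$\mathbb E\,\rho(h_{w_{[n]}},h_{w^*})=\mathbb P[\langle w_{[n]},Y_{n+1}\rangle<0]\le\frac d{n+1-d}\le11N^{-1/d}.$$

Let $L_N$ be $L_{N,M}$ with $\rho$ in place of $\rho_M$. Always $L_N\ge L$. The triangle inequality and $\varepsilon\to0$ give $\mathbb E L_N\le L+11N^{-1/d}$. Finally, the sub-Gaussian maximal inequality gives
$$\mathbb E|L_{N,M}-L_N|\le\mathbb E\max_{h\in\mathcal H_N}|\rho_M(h,g)-\rho(h,g)|\le\sqrt{\log(2N)/(2M)}.\qquad\blacksquare$$

## C Proof of Theorem 2: Votes Do Not Determine LDM

### C.1 Reduction to Depth

Let $\mu$ be a distribution on $\mathbb R^d$ with a density. Let $\mathcal D$ be the law of $X=\Lambda\cdot(1,Z)$, where $Z\sim\mu$ and $\Lambda\sim\mathcal N(0,1)$ are independent. Let $g$ be the sign of the first coordinate. Then $\mathcal D$ has a density and $g$ is balanced.

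For $w=(b,-a)$, the hypothesis $h_w$ flips $X$ if $\langle a,Z\rangle>b$, and does not if $\langle a,Z\rangle<b$. Hyperplanes are $\mu$-null, so for $\lambda\ne0$,
$$L(g,\lambda(1,z))=\operatorname{dep}_\mu(z):=\inf_{\|a\|=1}\mu\{z':\langle a,z'\rangle\ge\langle a,z\rangle\}.\tag{1}$$
This is the Tukey depth. Two points with the same $\lambda$ receive the same vote unless the hyperplane $\langle a,\cdot\rangle=b$ meets the segment between their $z$-parts. Hypotheses with $a=0$ never distinguish them.

We use two lemmas, proved in Section C.4. The first turns jumps of the depth into a lower bound.

**Lemma 1.** Let $p\in(0,1)$, let $\nu$ be a Borel measure on $\mathbb R^d$ of mass $1-p$, and let $U$ be a finite set with $|U|\ge3N$. For $u\in U$, let $H_u$ be an open halfspace and $O_u$ a closed ball of positive radius centered on $\partial H_u$. For an open halfspace $H$, put
$$m(H)=\nu(H)+\frac p{|U|}\,\#\{u:O_u\subset H\}.$$
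Suppose that $\Delta\ge2p/|U|$ and that for every $u$:

(i) $\partial H_u$ meets no $O_{u'}$ with $u'\ne u$;

(ii) $m(H)\ge m(H_u)+\Delta$ whenever $\partial H$ contains a point of $O_u\setminus\overline{H_u}$.

Then $R(d,N)\ge p\Delta/8$.

The second supplies a subspace with many integer points and no concentrated vectors. We write $y_T$ for the restriction of $y$ to the coordinates in $T$.

**Lemma 2.** There is an absolute $\kappa\in(0,1)$ such that the following holds for all $d$ above an absolute constant. Let $\Sigma=\{-1,1\}$, or $\Sigma=\{Q,\dots,2Q-1\}$ for an integer $Q\ge2$. There are $n\in[d,3d]$, a $d$-dimensional subspace $W\subset\mathbb R^n$, and a set $U\subset W\cap\Sigma^n$ whose members share their last coordinate, such that $|U|\ge|\Sigma|^{d-1}2^{-d/8}$ and
$$\|y_T\|_1\le\tfrac1{10}\|y\|_1\qquad\text{for all }y\in W\text{ and }|T|\le\kappa d.\tag{2}$$

When using Lemma 2, we identify $\mathbb R^d$ isometrically with $W$. We write $f_i$ for the orthogonal projection of $e_i$ onto $W$, so that $\langle y,f_i\rangle=y_i$ for $y\in W$. In all constructions, $H(y)=\{z:\langle y,z\rangle>1\}$.

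### C.2 The Bound $c\,d^{-3}N^{-1/d}$

**Construction.** Let $Q=\lceil(3N)^{1/d}\rceil$, so $2\le Q\le4N^{1/d}$. Set
$$U=[Q]^d,\qquad J=4dQ,\qquad p=\frac1{16d},\qquad\omega=\frac{1-p}{dJ}.$$
Let $t_j=j-\gamma j^2$, with $\gamma>0$ small enough that $0<t_1<\dots<t_J$. The measure $\nu$ has an atom of mass $\omega$ at $e_i/t_j$ for each $i\in[d]$ and $j\in[J]$.

For $q\in[J]^d$, write $|q|=\sum_iq_i$ and $y_q=(t_{q_1},\dots,t_{q_d})$. For $u\in U$, put
$$\lambda^u_i=\frac1{1-2\gamma u_i},\qquad z_u=\frac{\lambda^u}{\langle\lambda^u,y_u\rangle},\qquad H_u=H(y_u).$$
Expanding $t_j$ about $u_i$ gives
$$\langle y_q-y_u,\lambda^u\rangle=|q|-|u|-\gamma\sum_i\lambda_i^u(q_i-u_i)^2.\tag{3}$$
Also $z_u\to\mathbf 1/|u|$ as $\gamma\to0$. Choose $\gamma$ small, and then small balls $O_u$ centered at $z_u$, so that every $z\in O_u$ has these properties:

- (P1) $\langle y_q,z\rangle<1$ whenever $q\ne u$ and $|q|\le|u|$. This follows from (3).
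- (P2) If $\|y\|_\infty\le2dJ$ and $\langle y,z\rangle=1$, then $O_{u'}\subset H(y)$ whenever $|u'|<|u|$. Indeed, $\langle y,\cdot\rangle$ is uniformly close to $|u|/|u'|$ on $O_{u'}$.
- (P3) The coordinates of $z$ are positive and within a factor $2$ of each other, and their sum exceeds $1/t_{2Q}$. Indeed, the sum is close to $d/|u|\ge1/Q$.

Condition (i) follows from (P1) and (P2). They also give
$$m(H_u)=\omega(|u|-d)+\frac p{|U|}\#\{u':|u'|<|u|\}.$$

**Condition (ii).** Let $z\in O_u\setminus\overline{H_u}$ and $H=\{\langle a,\cdot\rangle>b\}$ with $b=\langle a,z\rangle$. If $b>0$, rescale so that $b=1$. Let $a_i$ be the largest coordinate of $a$. In each of the following cases, $H$ contains at least $J/2$ atoms.

- If $b\le0<a_i$, or if $b=1$ and $a_i>t_J$, then $H$ contains all $J$ atoms on axis $i$.
- If $a_i\le0$, then $b<0$ and $b\le a_i\sum_lz_l$. By (P3), $H$ contains $e_i/t_j$ for all $j\ge2Q$.

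Since $\omega J/4=\omega dQ\ge p$, these cases give $m(H)\ge\omega dQ+p\ge m(H_u)+\omega$.

In the remaining case, $b=1$ and all $a_l\le t_J\le J$. Then (P3) and $\langle a,z\rangle=1$ give $a_l\ge-2dJ$, so (P2) applies to $a$. Let $q_l$ be the least index with $a_l\le t_{q_l}$. Then $H$ contains $|q|-d$ atoms, and $\langle y_q,z\rangle\ge1$. Since $z\notin\overline{H_u}$, we have $q\ne u$, and (P1) forces $|q|>|u|$. Again $m(H)\ge m(H_u)+\omega$.

**Conclusion.** Take $\Delta=\omega\ge1/(5d^2Q)$. This is at least $2p/|U|$ because $Q^{d-1}\ge d$. Lemma 1 gives $R(d,N)\ge c\,d^{-3}N^{-1/d}$.

### C.3 The Bound $c\,N^{-2/d}$

If $d$ is below an absolute constant, or if $N^{1/d}>d^3$, this follows from Section C.2. So assume that $d$ is large and $N^{1/d}\le d^3$.

**Construction.** Apply Lemma 2 with $Q=\lceil4N^{1/d}\rceil\le5d^3$. The squared norms of the resulting vectors are integers in $[nQ^2,4nQ^2)$. Pass to the largest subset $U$ with a common norm $r$. For large $d$,
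$$|U|\ge\frac{Q^{d-1}2^{-d/8}}{3nQ^2}\ge3^dN.$$

Let $\omega=1/(300r^2)$. The measure $\nu$ is the sum of two parts:

- the Gaussian $\mathcal N(0,r^{-2}I)$ with weight $1/2$;
- an atom of mass $(2j+1)\omega$ at $f_i/j$, for each $i\in[n]$ and $j\in[3Q-1]$.

The atoms have total mass at most $9nQ^2\omega\le0.03$, so $p\in[0.47,0.5]$. With $\Phi$ the standard normal distribution function,
$$\nu(H(y))=F(\|y\|^2)+\omega\sum_i\phi(y_i),$$
where
$$F(s)=\tfrac12\Phi(-r/\sqrt s),\qquad\phi(t)=\sum_{j=1}^{3Q-1}(2j+1)\,\mathbb I[t>j].$$

Let $H_u=H(u)$, and let $O_u$ have center $u/r^2$ and radius $\zeta/r^2$, with $\zeta\le1/2$ small. Since $\langle u,u'\rangle<r^2$ for $u'\ne u$, condition (i) holds for small $\zeta$. Moreover,
$$m(H_u)=\nu(H_u)\le\tfrac12\Phi(-1)+\omega r^2<0.09.$$

**Two scalar inequalities.** The normal density exceeds $0.24$ on $[0,1]$, and $1-(1+t)^{-1/2}\ge0.29\min(t,1)$ for $t\ge0$. Hence
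$$F(r^2+s)-F(r^2)\ge\tfrac1{30}\min(s/r^2,1)\qquad(s\ge0).\tag{4}$$
For $k\in\Sigma$ and real $s$,
$$\phi(k+s)-\phi(k)\ge2ks+\mathbb I[s>0]-4s^2.\tag{5}$$
To check (5), note that $\phi(t)=\lceil t\rceil^2-1$ on $(0,3Q]$.

- If $s\le-k$, the left side is $1-k^2\ge2ks$.
- If $-k<s\le Q$, it is $2k\lceil s\rceil+\lceil s\rceil^2\ge2ks+\mathbb I[s>0]$.
- If $s>Q$, it is at least $1$, and $2ks\le4s^2$.

**Condition (ii).** Put $\Delta=\omega\kappa d/2\le1/600$. Let $\partial H$ contain $z\in O_u\setminus\overline{H_u}$. If $0\in\overline H$, the Gaussian part gives $m(H)\ge1/4$, which suffices.

Otherwise $H=H(u+v)$ for some $v\in W$ with $\langle v,z\rangle=1-\langle u,z\rangle>0$. Therefore $\langle u,v\rangle>-\zeta\|v\|$. Let $T=\{i:v_i>0\}$. Then
$$2Q\|v_T\|_1-Q\|v_{T^c}\|_1\ge\langle u,v\rangle>-\tfrac12\|v\|_1.$$
So $\|v_T\|_1>\|v\|_1/6$, and (2) gives $|T|>\kappa d$.

Next, $2\langle u,v\rangle\ge-\|v\|^2/2-2\zeta^2$. By (5), the atomic mass of $H$ minus that of $H_u$ is at least
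$$\omega\big(\kappa d-5\|v\|^2-2\zeta^2\big).$$
This difference is also always at least $-\omega r^2=-1/300$.

We also have $\|u+v\|^2\ge r^2+\|v\|^2/2-2\zeta^2$. By (4) and the uniform continuity of $F$, the Gaussian mass of $H$ minus that of $H_u$ is at least
$$\min\big(5\omega\|v\|^2,\tfrac1{30}\big)-o(1)$$
as $\zeta\to0$, uniformly in $v$. Adding the two differences gives
$$m(H)-m(H_u)\ge\min(\omega\kappa d,\,0.03)-o(1),$$
which exceeds $\Delta$ for small $\zeta$.

**Conclusion.** We have $\Delta\ge\kappa/(7200Q^2)\ge3^{-d}\ge2p/|U|$ for large $d$. Lemma 1 and $Q\le5N^{1/d}$ give $R(d,N)\ge cN^{-2/d}$. $\blacksquare$

### C.4 Proofs of the Supporting Lemmas

**Proof of Lemma 1.** Let $\Omega_u$ be the intersection of $\partial H_u$ with the ball concentric with $O_u$ and of half its radius. Let $\xi_u$ be uniform on $\Omega_u$, which is a single point if $d=1$.

We first claim that for all small $\eta>0$,
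$$\sum_u\mathbb P[\operatorname{dist}(\xi_u,P)\le2\eta]\le\tfrac32\qquad\text{for every hyperplane }P.\tag{6}$$
Otherwise there are violating hyperplanes $P_k$ with $\eta_k\to0$. They meet a fixed bounded set, so a subsequence converges to a hyperplane $P$. The reverse Fatou lemma gives $\sum_u\mathbb P[\xi_u\in P]\ge3/2$. But a term vanishes unless $P=\partial H_u$, and these hyperplanes are distinct by (i). This contradiction proves (6).

Fix such an $\eta$, smaller than a quarter of every radius. Let $n_u$ be the unit normal pointing into $H_u$. Draw $u$ uniformly from $U$ and, independently, $S$ uniformly from the unit ball. For $0<\tau<\eta/2$, set
$$Z_\pm=\xi_u\pm\eta n_u+\tau S\in O_u,\qquad\mu=\nu*\operatorname{law}(\tau S)+\tfrac p2\operatorname{law}(Z_+)+\tfrac p2\operatorname{law}(Z_-).$$
The distribution $\mu$ has a density.

*The point $Z_+$ is shallow.* It lies in the closed halfspace at height at least $\eta-\tau>\tau$ above $\partial H_u$. The smoothed $\nu$ gives that halfspace mass at most $\nu(H_u)$. By (i), any other ball that meets it lies in $H_u$. Hence
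$$\operatorname{dep}_\mu(Z_+)\le m(H_u)+\frac p{2|U|}\le m(H_u)+\frac\Delta4.$$

*The point $Z_-$ is deep.* For $z\in\Omega_u-\eta n_u$ and a unit vector $a$, put
$$m_\tau(z,a)=m(\{z':\langle a,z'-z\rangle>2\tau\}).$$
This is lower semicontinuous in $(z,a)$. As $\tau\downarrow0$ it increases to a limit that is at least $m(H_u)+\Delta$, by (ii). By compactness, a single $\tau$ gives $m_\tau(z,a)>m(H_u)+3\Delta/4$ for all $u,z,a$.

The closed halfspace with normal $a$ through $z+\tau S$ contains $\{\langle a,\cdot-z\rangle\ge\tau\}$. Its $\mu$-mass is therefore at least $m_\tau(z,a)$. Thus $\operatorname{dep}_\mu(Z_-)\ge m(H_u)+3\Delta/4$.

*The votes agree.* Let $X_\pm=\Lambda(1,Z_\pm)$. By (6), a fixed hypothesis distinguishes $X_+$ from $X_-$ with probability at most $3/(2|U|)\le1/(2N)$. So $\hat L(X_+)=\hat L(X_-)$ with probability at least $1/2$. On that event, the two errors sum to at least $\Delta/2$ by (1). Each of the two laws has weight $p/2$ in $\mathcal D$, so the expected error is at least $p\Delta/8$. $\square$

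**Proof of Lemma 2.** We use the following fact (Berinde et al., 2008, Proposition 6 and Lemma 16).

> There is an absolute $C_0$ such that for all integers $1\le k\le n_0/4$, there is a $0/1$ matrix $A$ with $n_0$ columns, at most $C_0k\log(n_0/k)$ rows and at most $C_0\log(n_0/k)$ ones per column, for which $\|v_T\|_1\le\|v\|_1/100$ whenever $Av=0$ and $|T|\le k$.

Take $n_0=d-1+\lfloor d/2\rfloor$ and $k=\lceil\kappa d\rceil$. Let $\ell_j$ be the row sums of $A$. For small $\kappa$ and large $d$, we have $k\le n_0/100$, the matrix has at most $\lfloor d/2\rfloor$ rows, and by Cauchy–Schwarz
$$\sum_j\sqrt{\ell_j}\le C_0\sqrt{kn_0}\,\log(n_0/k)\le\tfrac d8\log2.$$

Keep a basis of the rows, and append coordinate rows until there are exactly $\lfloor d/2\rfloor$ independent rows. The new kernel $V$ has dimension $d-1$ and lies in the old one. Since $\ell\le e^{\sqrt\ell}$ and each appended row has sum $1$, the new row sums have product at most $2^{d/8}$.

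A row with sum $\ell$ takes at most $\ell|\Sigma|$ values on $\Sigma^{n_0}$. By pigeonhole, some coset $u_0+V$ with $u_0\in\Sigma^{n_0}$ contains at least $|\Sigma|^{d-1}2^{-d/8}$ points of $\Sigma^{n_0}$.

Let $a$ be the least positive member of $\Sigma$. Put $n=2n_0$ and
$$W=\{(v+tu_0,\ ta\mathbf 1):v\in V,\ t\in\mathbb R\},\qquad U=\{(u,a\mathbf 1):u\in(u_0+V)\cap\Sigma^{n_0}\},$$
where $\mathbf 1\in\mathbb R^{n_0}$. Then $\dim W=d$.

It remains to check (2). For $y=(v+tu_0,ta\mathbf 1)$, we have $|t|an_0\le\|y\|_1$. The entries of $u_0$ have absolute value at most $2a$, so
$$\|v\|_1\le\|v+tu_0\|_1+2|t|an_0\le2\|y\|_1.$$
Hence, for $|T|\le k$,
$$\|y_T\|_1\le\tfrac1{100}\|v\|_1+2a|t|k\le\tfrac4{100}\|y\|_1.\qquad\square$$

## D Proof of Theorem 3: Votes Do Not Rank by LDM

Throughout, $d$ is larger than a suitable absolute constant.

**Construction.** Apply Lemma 2 with $\Sigma=\{-1,1\}$, so that $|U|\ge2^{3d/4}$. Put
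$$\sigma=\frac1{8n^{3/2}},\qquad\eta=4n\tau.$$
Then $\tau\le\sigma$ and $\eta\le1/(6n)$.

Let $\mu_0$ be the uniform mixture of the $2n$ Gaussians $\mathcal N(\pm f_i,\tau^2I)$ on $W$. Draw $u$ uniformly from $U$. Given $u$, draw a standard Gaussian $G$ on $W\cap u^\perp$ and an independent $\gamma\sim\mathcal N(0,1)$. Set
$$Z_\pm=\big(1\pm\eta+\tau\sqrt n\,\gamma\big)\frac un+\sigma G,\qquad\mu=\delta\mu_0+\tfrac{1-\delta}2\operatorname{law}(Z_+)+\tfrac{1-\delta}2\operatorname{law}(Z_-).$$
Section C.1 turns the three components into $\mathcal D_0$, $\mathcal D_{\rm lo}$ and $\mathcal D_{\rm hi}$, in that order.

Let $\mathcal E$ be the event that $|\gamma|<2\sqrt n$ and $\|G\|_\infty\le2\sqrt n$. Each coordinate of $G$ has variance at most $1$, so
$$\mathbb P[\mathcal E^c]\le2(n+1)e^{-2n}\le e^{-d}.$$
On $\mathcal E$,
$$|\langle u,Z_\pm\rangle-(1\pm\eta)|<\frac\eta2,\qquad u_i(Z_\pm)_i\in\Big[\frac1{2n},\frac3{2n}\Big]\ \text{ for all }i.\tag{7}$$

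**Part (b), small LDM.** On $\mathcal E$, the point $Z_+$ lies in $H=\{\langle u,\cdot\rangle\ge1+\eta/2\}$. Since $|\langle u,f_i\rangle|=1$,
$$\mu_0(H)\le\exp\big(-\eta^2/(8n\tau^2)\big)=e^{-2n}.$$
Now let $z$ be a point of either type, generated from some $u'\ne u$ on its own good event. The vectors $u$ and $u'$ differ in some coordinate, so (7) gives
$$\langle u,z\rangle\le\langle u',z\rangle-\frac1n\le1+\frac{3\eta}2-\frac1n<1.$$
Thus $\mu(H)\le1/|U|+e^{-d}\le2^{-d/2}$, and (1) applies.

**Part (b), large LDM.** On $\mathcal E$, let $z=Z_-$, so that $\langle u,z\rangle<1$. Consider a halfspace $\{\langle a,\cdot\rangle\ge b\}$ with $b=\langle a,z\rangle$. If $b\le0$, it contains at least $n$ of the $2n$ centers $\pm f_i$, counted with multiplicity.

Otherwise rescale so that $b=1$. Put $v=a-u\in W$ and $T=\{i:u_iv_i>0\}$. By (7),
$$0<1-\langle u,z\rangle=\sum_i(u_iv_i)(u_iz_i)\le\frac3{2n}\|v_T\|_1-\frac1{2n}\|v_{T^c}\|_1.$$
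So $\|v_T\|_1>\|v\|_1/4$, and (2) gives $|T|>\kappa d$. For $i\in T$ we have $\langle a,u_if_i\rangle=1+u_iv_i>1$, so the center $u_if_i$ lies in the halfspace.

A halfspace that contains the center of a Gaussian has at least half of its mass. Therefore
$$\operatorname{dep}_\mu(z)\ge\delta\cdot\frac{\kappa d}{2n}\cdot\frac12\ge\frac{\kappa\delta}{12}.$$

**Each hypothesis fits at most one face.** Call a unit vector $a\in W$ *aligned* with $u$ if its distance to the line $\mathbb Ru$ is less than $1/(2\sqrt n)$. It is then within distance $1/\sqrt{2n}$ of $u/\sqrt n$ or of $-u/\sqrt n$.

If $a$ is aligned with both $u$ and $u'$, then $\|u-u'\|$ or $\|u+u'\|$ is less than $2$. This forces $u=\pm u'$, and then $u=u'$ because the last coordinates agree.

Suppose $a$ is not aligned with $u$. Given $u$, the variable $\langle a,Z_-\rangle$ is Gaussian with standard deviation at least $\sigma/(2\sqrt n)=1/(16n^2)$. The variable $\langle a,Z_+\rangle$ differs from it by a constant of size at most $2\eta/\sqrt n=8\sqrt n\,\tau$. The ratio of these two bounds is
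$$\beta=128\,n^{5/2}\tau.$$

**Part (d).** Couple $X_{\rm lo}=\Lambda(1,Z_+)$ and $X_{\rm hi}=\Lambda(1,Z_-)$. A fixed hypothesis distinguishes them with probability at most $1/|U|+\beta$. For $\tau=2^{-d}$, this is at most $2^{1-3d/4}$.

Condition on the estimator. By a union bound, the laws of $\hat L(X_{\rm lo})$ and $\hat L(X_{\rm hi})$ are within total variation $2^{1-d/4}$. If the distribution functions of two scores differ by at most $\varepsilon$ everywhere, their AUC is at most $\frac12+\varepsilon$. This proves (d).

**Part (c).** We use Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1).

> If $Y$ is a centered Gaussian vector in $\mathbb R^k$ whose coordinates have variance at least $s^2>0$, then for all $y\in\mathbb R^k$ and $\varepsilon>0$,
> $$\mathbb P[Y\le y+\varepsilon\mathbf 1]-\mathbb P[Y\le y]\le(\varepsilon/s)\big(\sqrt{2\log k}+2\big).$$

Condition on $\mathcal H_N$ and on the Monte Carlo sample. For $t<1$, the event $L_{N,M}>t$ says that no hypothesis with $\rho_M(h,g)\le t$ flips the point. Up to a null set, this event is either trivial or says that $Z$ lies in an intersection of at most $N$ halfspaces.

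With probability at least $1-N/|U|$, none of their normals is aligned with $u$. Given such a $u$, Nazarov's inequality applies to the projections of $Z_-$ on these normals. Hence the distribution functions of $L_{N,M}$ under $\mathcal D_{\rm lo}$ and $\mathcal D_{\rm hi}$ differ everywhere by at most
$$\frac N{|U|}+\beta\big(\sqrt{2\log N}+2\big)\le2^{-d/4}+O(d^3\tau)=O(1/d).$$
The AUC bound follows as in (d).

**Part (a).** Every Gaussian component of $\mu$ has mean of norm at most $1$ and covariance between $\tau^2I$ and $\sigma^2I$. So $Z\sim\mu$ can be written as $Z'+\tau G'$, where $G'$ is an independent standard Gaussian. Both $\mathbb E\|Z'\|^4$ and $\mathbb E\|Z\|^4$ are $O(1)$.

Write $w=(\sin\theta_0,-a\cos\theta_0)$ with $\|a\|=1$, and let $t=\|w-w'\|$. If $h_w$ and $h_{w'}$ disagree, then $|\langle w,(1,Z)\rangle|\le t\|(1,Z)\|$. Put $\theta=\arctan\langle a,Z\rangle$, and let $Z_\perp$ be the part of $Z$ orthogonal to $a$. The last inequality implies
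$$|\sin(\theta-\theta_0)|\le t\sqrt{1+\|Z_\perp\|^2}.$$
This confines $\theta$ to a set of length at most $\pi t\sqrt{1+\|Z_\perp\|^2}$.

Given $Z'$ and $Z_\perp$, the variable $\tan\theta$ is $\mathcal N(\langle a,Z'\rangle,\tau^2)$. So $\theta$ has conditional density $O\big((1+\|Z'\|^2)/\tau\big)$. Taking expectations gives $\rho(h_w,h_{w'})=O(t/\tau)$. $\blacksquare$
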